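# A Sharp Global Convergence Rate of the Augmented Lagrangian Method for the H-Weighted Nearest Correlation Matrix Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi and Sun [12] proved that the augmented Lagrangian method for the H-weighted nearest correlation matrix problem eventually converges linearly when all the weights are positive. Their rate, like those obtained later under weaker assumptions, involves an unquantified local constant. In this paper, we allow arbitrary nonnegative weights and obtain an explicit rate for the multipliers that holds from the first iteration. Let $d$ be the largest row sum of the squared weights. Suppose that the data form a pseudo-correlation matrix and that the rows of the initial multipliers have norm at most $2d$. Then each exact iteration with penalty parameter $c$ multiplies the multiplier error by at most $21d/(21d+c)$. For every nonzero weight matrix, this fails if 21 is replaced by a number below $4/5$. We also give explicit rates for arbitrary data, arbitrary starting points and inexact subproblems. Finally, we show that a geometrically vanishing proximal term makes the whole primal sequence converge R-linearly to a single solution, without uniqueness, strict complementarity or any second-order condition.

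**AMS subject classifications.** 90C22, 90C25, 65K05

## 1 Introduction

In [12], Qi and Sun applied the augmented Lagrangian method to the H-weighted nearest correlation matrix problem of Higham [8]:

$$\begin{array}{ll}\min & \frac12\|H\circ(X-G)\|^2\\ \text{s.t.} & \operatorname{diag}(X)=e,\quad X\in\mathcal S^n_+.\end{array}\tag{1}$$

Here $\mathcal S^n_+$ is the positive semidefinite cone in the space $\mathcal S^n$ of symmetric matrices, $\circ$ is the Hadamard product, $\|\cdot\|$ is the Frobenius or Euclidean norm, and $e$ is the vector of all ones. The matrices $G,H\in\mathcal S^n$ are given. We assume only that $H\ne0$ and $H_{ij}\ge0$; a zero weight models a missing correlation. In applications $G$ is usually a *pseudo-correlation matrix*, that is, $G_{ii}=1$ and $|G_{ij}|\le1$.

Let $A_+$ denote the projection of $A$ onto $\mathcal S^n_+$. For $c>0$ and $w=(y,Z)\in\mathbb R^n\times\mathcal S^n$, the augmented Lagrangian of (1) is

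$$L_c(X,w):=\frac12\|H\circ(X-G)\|^2+\frac1{2c}\Big(\|y+c(e-\operatorname{diag}X)\|^2+\|(Z-cX)_+\|^2-\|w\|^2\Big).$$

The method computes an approximate minimizer $X^{k+1}$ of $L_{c_k}(\cdot,w^k)$ and sets

$$y^{k+1}:=y^k+c_k(e-\operatorname{diag}X^{k+1}),\qquad Z^{k+1}:=(Z^k-c_kX^{k+1})_+.\tag{2}$$

The main convergence result of Qi and Sun [12, Thm. 3.5] assumes that all the weights are positive and builds on the theory of Rockafellar [13, 14]. For exact subproblems, it gives

$$\|w^{k+1}-\bar w\|\le\frac{\kappa}{\sqrt{\kappa^2+c_k^2}}\,\|w^k-\bar w\|\quad\text{for all sufficiently large }k,\tag{3}$$

together with a bound on the primal error. Here $\bar w$ is the Lagrangian multiplier and $\kappa$ is a local Lipschitz constant of the inverse of the Karush-Kuhn-Tucker (KKT) mapping. Neither $\kappa$ nor the first index at which (3) holds is estimated. Moreover, $\kappa$ can blow up as a weight tends to zero: for $G=I$, perturbing one off-diagonal pair of entries of the solution shows that $\kappa\ge\max_{i\ne j}H_{ij}^{-2}$.

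The method is still used as a benchmark for (1), see [16], and the assumptions behind (3) have since been weakened. Cui, Sun and Toh [2, 3] obtained an estimate of the form (3), and R-linear convergence of the KKT residuals, from quadratic growth of the dual problem alone. For convex quadratic semidefinite programs, constraint nondegeneracy implies second-order sufficiency for the dual (cf. [7]). Hence *eventual* linear convergence of the multipliers, at an unspecified rate, should be regarded as known even with zero weights. As for the primal iterates, Liao, Ding and Zheng [11] proved for linear semidefinite programs that their distance to a bounded solution set tends to zero R-linearly under strict complementarity. This condition also underlies the recent local theory for splitting methods in [4]. None of these results tells us, in terms of $H$ and $G$, how large $c_k$ has to be or how many iterations are needed.

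The main purpose of this paper is to answer these questions. The relevant quantity turns out to be the largest weighted degree

$$d=d(H):=\max_i\sum_jH_{ij}^2.$$

For a pseudo-correlation matrix $G$, the starting point $w^0=0$ and exact subproblems, Theorem 3.6 gives

$$\|w^{k+1}-\bar w\|\le\frac{21d}{21d+c_k}\,\|w^k-\bar w\|\quad\text{for all }k\ge0\text{ and all }c_k>0.\tag{4}$$

The factor does not otherwise depend on the dimension, the smallest weight or the eigenvalues of the solution. The full theorem covers all data, all starting points and inexact subproblems. For every $H$, the order $d$ is optimal over the starting points near zero (Theorem 4.1). For equal weights, our asymptotic constant is attained up to an additive constant (Example 4.2).

Two facts make this possible. The first is a growth inequality for the dual problem whose constant involves the multiplier error only through the maximum norm of $y-\bar y$. The usual monotonicity of $\|w^k-\bar w\|$ controls this norm only with a loss of $\sqrt n$. The second fact removes the loss: the method obeys a maximum principle for the individual rows of the multipliers.

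With zero weights, the subproblems need not be strongly convex, and (1) may have many solutions. Rockafellar's proximal method of multipliers [13] restores strong convexity. However, its standard rate analysis needs a Lipschitzian property of the KKT solution mapping, which can fail [3]. We show that the proximal term can be driven to zero at an explicit geometric rate so that the whole primal sequence converges R-linearly on every instance of (1) (Theorem 3.8). The primal rate depends on the singularity degree of the solution set.

The paper is organized as follows. Section 2 bounds the Lagrangian multiplier and proves the growth inequality. Section 3 establishes the maximum principle and the two convergence theorems. Section 4 contains the lower bounds, and Section 5 concludes the paper.

## 2 Mathematical Properties of the H-Weighted Problem

This section establishes two quantitative properties of (1). They take the place of the constraint nondegeneracy and the strong second-order sufficient condition used in [12].

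We write $A_i$ for the $i$th row of a matrix $A$, $\|A\|_2$ for its spectral norm, and $\operatorname{Diag}(y)$ for the diagonal matrix with diagonal $y$. Define

$$\mathcal Q(X):=H\circ H\circ X,\qquad h=h(H):=\max_{i,j}H_{ij},$$

$$\Gamma:=H\circ(G-I),\qquad\Lambda:=\max\Big\{d,\ \max_i\|\Gamma_i\|^2\Big\}.$$

Then $h^2\le d\le\Lambda$, and $\Lambda=d$ if $G$ is a pseudo-correlation matrix. By the Cauchy-Schwarz inequality, for any $t\ge0$ and $r\in\mathbb R^n$,

$$t+\langle r,r+\Gamma_i\rangle\le0\quad\Longrightarrow\quad\|r\|^2\le\Lambda\ \text{ and }\ t\le\Lambda/4.\tag{5}$$

### 2.1 The Lagrangian Multiplier

The feasible set of (1) is compact and contains the Slater point $I$. Hence the solution set $\Omega$ is nonempty and compact, and each $\overline X\in\Omega$ has a multiplier $\bar w=(\bar y,\overline Z)$ satisfying

$$\overline S:=\mathcal Q(\overline X-G)=\operatorname{Diag}(\bar y)+\overline Z,\qquad\overline Z\succeq0,\qquad\overline Z\,\overline X=0.\tag{6}$$

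We call $\bar z=(\overline X,\bar w)$ a KKT point. The objective is a strictly convex function of $H\circ X$. Therefore $H\circ\overline X$ is the same for all solutions, and

$$\Omega=\mathcal L\cap\mathcal S^n_+,\qquad\mathcal L:=\{X\in\mathcal S^n\mid\operatorname{diag}X=e,\ H\circ X=H\circ\overline X\}.\tag{7}$$

**Proposition 2.1** *The multiplier $\bar w$ is unique and does not depend on $\overline X\in\Omega$. Moreover, $\|\bar y\|_\infty\le\Lambda$ and $\|\overline Z\|_2\le5\Lambda/4$.*

**Proof.** From (6) we get the familiar formula $\bar y=\operatorname{diag}(\overline S\,\overline X)=(\overline S\circ\overline X)e$ (cf. [9]). Both $\overline S$ and $\overline S\circ\overline X$ are determined by $H\circ\overline X$. This proves the first statement.

Let $R:=H\circ(\overline X-G)$. Since $\overline X-I$ has zero diagonal,

$$0=(\overline Z\,\overline X)_{ii}=\overline Z_{ii}+\langle\overline S_i,(\overline X-I)_i\rangle=\overline Z_{ii}+\langle R_i,R_i+\Gamma_i\rangle.$$

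By (5), $\overline Z_{ii}\le\Lambda/4$ and $\sum_j|\overline S_{ij}|\le\|H_i\|\,\|R_i\|\le\Lambda$. As $|\overline X_{ij}|\le1$, we obtain $|\bar y_i|\le\Lambda$. Also, every absolute row sum of $\overline Z$ is at most $5\Lambda/4$, which bounds $\|\overline Z\|_2$. $\square$

### 2.2 A Growth Inequality

We state the next result for an auxiliary weight matrix $U$, because a proximal term will later enlarge the weights. When $U=H$, the quantity $\|R\|^2+\langle Z,\overline X\rangle$ plays the role of the dual optimality gap.

**Proposition 2.2** *Let $U\in\mathcal S^n$ have nonnegative entries and let $\overline X\in\Omega$. Suppose that $w=(y,Z)$ satisfies $Z\succeq0$ and*

$$\operatorname{Diag}(y-\bar y)+Z-\overline Z=U\circ R$$

*for some $R\in\mathcal S^n$. Then*

$$\|w-\bar w\|^2\le\min\{\kappa_1,\kappa_2\}\big(\|R\|^2+\langle Z,\overline X\rangle\big),$$

*where*

$$\kappa_1:=2d(U)+h(U)^2+2\|Z\|_2,\qquad\kappa_2:=6d(U)+2\|\overline Z\|_2+4\|y-\bar y\|_\infty.$$

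**Proof.** Put

$$u:=y-\bar y,\quad E:=U\circ R,\quad m:=(E\circ\overline X)e,\quad N:=Z\circ\overline X,\quad s:=\langle Z,\overline X\rangle=e^TNe.$$

For any $A\succeq0$, the Schur product theorem and $\operatorname{diag}\overline X=e$ give $0\preceq A\circ\overline X\preceq\|A\|_2I$. We have

$$N=\overline Z\circ\overline X+E\circ\overline X-\operatorname{Diag}(u).\tag{8}$$

Since $(\overline Z\circ\overline X)e=\operatorname{diag}(\overline Z\,\overline X)=0$, it follows that $u=m-Ne$. Because $|\overline X_{ij}|\le1$, both $|m_i|$ and $|m_i-E_{ii}|$ are at most $\sqrt{d(U)}\,\|R_i\|$.

To obtain $\kappa_1$, write

$$w-\bar w=\big(u,\,E-\operatorname{Diag}(u)\big)=\big(m,\,E-\operatorname{Diag}(m)\big)+\big(-Ne,\,\operatorname{Diag}(Ne)\big).$$

The squared norm of the first pair on the right is at most $(2d(U)+h(U)^2)\|R\|^2$. That of the second is $2e^TN^2e\le2\|Z\|_2\,s$. The triangle and Cauchy-Schwarz inequalities give the bound with $\kappa_1$.

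To obtain $\kappa_2$, let $M:=\|u\|_\infty$ and $K:=\|\overline Z\|_2+2M$. We claim that

$$\|u\|\le\sqrt{d(U)}\,\|R\|+\sqrt{Ks}.\tag{9}$$

We may assume that $\|u\|>\sqrt{d(U)}\,\|R\|$. Then

$$u^T(E\circ\overline X)u\le\|R\|\Big(\sum_{i,j}U_{ij}^2u_i^2u_j^2\Big)^{1/2}\le M\sqrt{d(U)}\,\|R\|\,\|u\|\le M\|u\|^2.$$

Together with (8), this yields $u^TNu\le K\|u\|^2$. Since $N\succeq0$,

$$\|u\|^2=u^Tm-u^TNe\le\|u\|\,\|m\|+\sqrt{(u^TNu)\,s},$$

and (9) follows. Finally,

$$\|w-\bar w\|\le\sqrt2\,\|u\|+\|E\|\le(1+\sqrt2)\sqrt{d(U)}\,\|R\|+\sqrt{2Ks}.$$

As $(1+\sqrt2)^2<6$, the Cauchy-Schwarz inequality gives the bound with $\kappa_2$. $\square$

## 3 The Augmented Lagrangian Method

We first study a single step, with an optional proximal term. We then prove the maximum principle that keeps $\kappa_2$ bounded along the iteration, and apply it to two algorithms.

### 3.1 A Single Step

Fix $c>0$, $\sigma\ge0$ and a point $z'=(X',w')=(X',y',Z')$. On triples $z=(X,w)$ we use the seminorm

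$$\|z\|_\sigma:=\big(\sigma^2\|X\|^2+\|w\|^2\big)^{1/2}$$

and the associated bilinear form $\langle\cdot,\cdot\rangle_\sigma$. Define

$$\theta(X):=L_c(X,w')+\frac{\sigma^2}{2c}\|X-X'\|^2.$$

With any $X\in\mathcal S^n$ we associate

$$y:=y'+c(e-\operatorname{diag}X),\qquad Z:=(Z'-cX)_+,\qquad P:=X+\frac1c(Z-Z'),$$

and we write $z(X):=(X,y,Z)$. Since $cP=(cX-Z')_+$, we have $P\succeq0$ and $ZP=0$. We call $z(X)$ an *exact step* from $z'$ if $X$ minimizes $\theta$, or equivalently, if

$$\mathcal Q(X-G)+\frac{\sigma^2}c(X-X')=\operatorname{Diag}(y)+Z.\tag{10}$$

The following lemma is a version of [13, Prop. 6].

**Lemma 3.1** *The function $\theta$ has a minimizer. For any minimizer $\widehat X$ and any $X\in\mathcal S^n$,*

$$\|z(X)-z(\widehat X)\|_\sigma^2+c\|H\circ(X-\widehat X)\|^2\le2c\big(\theta(X)-\min\theta\big).\tag{11}$$

**Proof.** On a level set of $\theta$, both $\operatorname{diag}X$ and $Z$ are bounded. Since $cX\succeq Z'-Z$, the eigenvalues of $X$ are bounded below, and their sum is bounded. Thus the level sets are compact.

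Up to a constant, $2c\theta(X)$ is the sum of $c\|H\circ(X-G)\|^2$, $\sigma^2\|X-X'\|^2$, $\|y\|^2$ and $\|Z\|^2$. Each of these functions of $X$ exceeds its linearization at $\widehat X$ by at least the corresponding term on the left of (11). This is clear for the three quadratic functions. For the fourth, $\langle B_+,A\rangle\le\langle B_+,A_+\rangle$ gives

$$\|A_+\|^2-\|B_+\|^2-2\langle B_+,A-B\rangle\ge\|A_+-B_+\|^2.$$

Summing and using $\nabla\theta(\widehat X)=0$ proves (11). $\square$

The usual monotonicity identity for the method is a sum of $n$ identities, one for each row. We need both forms.

**Lemma 3.2** *Let $z=(X,y,Z)$ be an exact step from $z'$ and let $S:=\mathcal Q(X-G)$.*

(a) *For any $Y\in\mathcal S^n$ with $\operatorname{diag}Y=e$ and any index $i$,*

$$\sigma^2\langle X_i'-X_i,X_i-Y_i\rangle+(y_i'-y_i)y_i+\langle Z_i'-Z_i,Z_i\rangle=c\big(\langle S_i,X_i-Y_i\rangle+\langle Z_i,Y_i\rangle\big).\tag{12}$$

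(b) *If $z^*=(X^*,y^*,Z^*)$ is a KKT point of (1) with $G$ replaced by $G^*$, then*

$$\langle z'-z,z-z^*\rangle_\sigma=c\Big(\big\langle H\circ(X-X^*),\,H\circ(X-X^*+G^*-G)\big\rangle+\langle Z,X^*\rangle+\langle P,Z^*\rangle\Big).\tag{13}$$

**Proof.** Take the inner product of the $i$th row of (10) with $c(X_i-Y_i)$. We have $c(X_{ii}-1)=y_i'-y_i$, and $(ZP)_{ii}=0$ gives $c\langle Z_i,X_i\rangle=\langle Z_i,Z_i'-Z_i\rangle$. This proves (12).

For any $X$, whether or not it minimizes $\theta$, we have $w'-w=c(\operatorname{diag}X-e,\,X-P)$. The KKT conditions for $z^*$ therefore give

$$\langle w'-w,w^*\rangle=c\big(\langle\mathcal Q(X^*-G^*),X-X^*\rangle-\langle P,Z^*\rangle\big).\tag{14}$$

Sum (12) over $i$ with $Y=X^*$ and subtract (14) to obtain (13). $\square$

In particular, for any KKT point $\bar z$ of (1),

$$\langle z'-z,z-\bar z\rangle_\sigma=c\big(\rho^2+s+\langle P,\overline Z\rangle\big),\qquad\rho:=\|H\circ(X-\overline X)\|,\quad s:=\langle Z,\overline X\rangle.\tag{15}$$

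All three terms on the right are nonnegative.

### 3.2 A Maximum Principle

We measure a triple by its largest row:

$$\omega(z;\sigma):=\max_i\|z_{(i)}\|,\qquad z_{(i)}:=\big(\sigma(X-I)_i,\ y_i,\ Z_i\big).$$

This quantity is nondecreasing in $\sigma$ and satisfies $|\omega(z;\sigma)-\omega(z';\sigma)|\le\|z-z'\|_\sigma$. In this subsection we assume that

$$25\sqrt n\,\sigma\le\min\{c,\Lambda\},\tag{16}$$

which is no restriction for the ordinary method, where $\sigma=0$.

**Proposition 3.3** *Under (16), every exact step $z$ from $z'$ satisfies*

$$\omega(z;\sigma)\le\max\{\omega(z';\sigma),\,2\Lambda\}.$$

**Proof.** Suppose that $B:=\omega(z;\sigma)>\omega(z';\sigma)$, and choose $i$ with $\|z_{(i)}\|=B$. We shall prove that $B\le2\Lambda$.

For $Y=I$, the left-hand side of (12) is $\langle z'_{(i)}-z_{(i)},z_{(i)}\rangle$, which is negative. With $R:=H\circ(X-G)$, we therefore have

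$$Z_{ii}+\langle R_i,R_i+\Gamma_i\rangle<0.$$

By (5), $Z_{ii}\le\Lambda/4$ and $\|S_i\|\le h\|R_i\|\le\Lambda$. Note that $\|z_{(j)}-z'_{(j)}\|\le2B$ for every $j$. Let $A:=\operatorname{Diag}(y)+Z$. Since $y_i=A_{ii}-Z_{ii}$, equation (10) gives

$$\|(y_i,Z_i)\|\le\|A_i\|+\sqrt2\,Z_{ii}\le1.36\Lambda+2\sigma B/c.$$

It remains to bound $\sigma(X-I)_i$. For every $j$,

$$P_{jj}=1+\frac1c\big(y_j'-y_j+Z_{jj}-Z_{jj}'\big)\le1+3B/c.$$

As $P\succeq0$, all entries of $P-I$ are at most $1+3B/c$ in absolute value. Hence

$$\|(X-I)_i\|\le\sqrt n\,(1+3B/c)+2B/c.$$

Combining the two estimates and using (16), we find

$$B\le1.36\Lambda+\sqrt n\,\sigma(1+7B/c)\le1.4\Lambda+0.28B.$$

Thus $B\le2\Lambda$. $\square$

A bound on the rows turns Proposition 2.2 into a contraction estimate.

**Proposition 3.4** *Assume (16). Let $z$ be an exact step from $z'$ with $\omega(z;\sigma)\le\bar\omega$, and let $\zeta:=13\Lambda+4\bar\omega$. Then, for every KKT point $\bar z$,*

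$$\Big(1+\frac{2c}\zeta\Big)\|w-\bar w\|^2+\sigma^2\|X-\overline X\|^2+\|w-w'\|^2\le\|z'-\bar z\|_\sigma^2.\tag{17}$$

*If $\sigma=0$, then, with $\rho$ and $s$ as in (15),*

$$\|w-\bar w\|^2\le\min\{\zeta,\ 2d+h^2+2\|Z\|_2\}\,(\rho^2+s).\tag{18}$$

**Proof.** Let $\mu:=\sigma^2/c$ and $U_{ij}:=(H_{ij}^2+2\mu)^{1/2}$. By (6) and (10),

$$E:=\operatorname{Diag}(y-\bar y)+Z-\overline Z=\mathcal Q(X-\overline X)+\mu(X-X').$$

The Cauchy-Schwarz inequality gives

$$E_{ij}^2\le U_{ij}^2\Big(H_{ij}^2(X-\overline X)_{ij}^2+\frac\mu2(X-X')_{ij}^2\Big).$$

Hence $E=U\circ R$ with $\|R\|^2\le\rho^2+\frac\mu2\|X-X'\|^2$. By (16), $d(U)=d+2n\mu\le1.01\Lambda$. Proposition 2.1 then shows that

$$\kappa_2\le6.06\Lambda+2.5\Lambda+4(\bar\omega+\Lambda)\le\zeta.$$

Proposition 2.2 now gives (18) when $\sigma=0$. In general it gives

$$\frac{2c}\zeta\|w-\bar w\|^2\le2c(\rho^2+s)+\sigma^2\|X-X'\|^2.$$

On the other hand, (15) implies

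$$\|z-\bar z\|_\sigma^2+\|z-z'\|_\sigma^2+2c(\rho^2+s)\le\|z'-\bar z\|_\sigma^2.\tag{19}$$

The last two inequalities prove (17). $\square$

### 3.3 The Practical Augmented Lagrangian Method

We now let $\sigma=0$ and $\theta_k:=L_{c_k}(\cdot,w^k)$. Following [13], we measure the inaccuracy of $X^{k+1}$ by

$$\xi_k:=\Big(2c_k\big(\theta_k(X^{k+1})-\min\theta_k\big)\Big)^{1/2}.\tag{20}$$

**Algorithm 3.5** (The Inexact Augmented Lagrangian Method)

**Step 0.** *Choose any $z^0=(X^0,w^0)$, a summable sequence $\varepsilon_k\ge0$, and a sequence $\delta_k\in[0,2/5]$. Let $k:=0$.*

**Step 1.** *Choose $c_k>0$. Find $X^{k+1}$ such that, with $w^{k+1}$ given by (2),*

$$\xi_k\le\min\{\varepsilon_k,\ \delta_k\|w^{k+1}-w^k\|\}.\tag{21}$$

**Step 2.** *Increase $k$ by one and return to Step 1.*

An exact minimizer satisfies (21), so the algorithm is well defined. The following is our main result.

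**Theorem 3.6** *Let $H\ne0$ have nonnegative entries and let $G\in\mathcal S^n$ be arbitrary. Let $\{(X^k,w^k)\}$ be generated by Algorithm 3.5. Define*

$$\zeta:=13\Lambda+4\max\{\omega(z^0;0),\,2\Lambda\}+4\sum_{k=0}^\infty\varepsilon_k,$$

$$\zeta_k:=\min\big\{\zeta,\ 2d+h^2+2\|\overline Z\|_2+2\|w^k-\bar w\|\big\}.$$

*Then, for every $k\ge0$ and every $\overline X\in\Omega$,*

$$\|w^{k+1}-\bar w\|\le a_k\|w^k-\bar w\|,\qquad\|H\circ(X^{k+1}-\overline X)\|\le a_k'\|w^{k+1}-w^k\|,$$

*where*

$$a_k:=\min\left\{\frac{\zeta_k}{\zeta_k+c_k}+\frac{\delta_k}{1-\delta_k},\ \sqrt{\frac{\zeta_k+c_k}{\zeta_k+2c_k}}\right\}<1,\qquad a_k':=\frac{(1+\delta_k)\sqrt{\zeta_k}}{c_k}+\frac{\delta_k}{\sqrt{c_k}}.$$

*If $\sum_kc_k=\infty$, then $w^k\to\bar w$ and $\lim_k\zeta_k\le2d+h^2+2\|\overline Z\|_2$. If $G$ is a pseudo-correlation matrix and $\omega(z^0;0)\le2d$, then $\zeta=21d+4\sum_k\varepsilon_k$.*

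**Proof.** Let $\hat z^{k+1}$ be an exact step from $z^k$. By Lemma 3.1, $\|w^{k+1}-\hat w^{k+1}\|\le\xi_k\le\varepsilon_k$. Proposition 3.3 and induction give

$$\omega(\hat z^{k+1};0)\le\bar\omega:=\max\{\omega(z^0;0),2\Lambda\}+\sum_j\varepsilon_j\qquad\text{for all }k.$$

Thus Proposition 3.4 applies at every step with the stated $\zeta$.

Fix $k$, drop the superscript of $\hat z^{k+1}$, and write $c=c_k$. Let $\rho$, $s$ and $\widehat P$ be the quantities in (15) for the step $\hat z$. Put

$$D:=\|w^k-\bar w\|,\qquad p:=\|\hat w-\bar w\|,\qquad q:=\|\hat w-w^k\|.$$

By (15),

$$D^2=p^2+q^2+2c\big(\rho^2+s+\langle\widehat P,\overline Z\rangle\big).\tag{22}$$

In particular $p,q\le D$, and so $\|\widehat Z\|_2\le\|\overline Z\|_2+D$. Now (18) and (15) yield

$$\frac c{\zeta_k}p^2\le c(\rho^2+s)\le\langle w^k-\hat w,\hat w-\bar w\rangle\le\min\{qp,\ Dp-p^2\}.\tag{23}$$

It follows that

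$$p\le\frac{\zeta_k}{\zeta_k+c}D,\qquad p\le\frac{\zeta_k}cq,\qquad\rho\le\frac{\sqrt{\zeta_k}}cq.\tag{24}$$

By (21), $\xi_k\le\delta_k(q+\xi_k)$, so that

$$\xi_k\le\frac{\delta_k}{1-\delta_k}q\le\frac23q.$$

Since $\|w^{k+1}-\bar w\|\le p+\xi_k$ and $q\le D$, we obtain the first bound in $a_k$.

For the second bound, expand $2c\theta_k(X)=c\|H\circ(X-G)\|^2+\|w\|^2-\|w^k\|^2$ around $(\overline X,\bar w)$ and use (14). For every $X$, with its associated $w$ and $P$, this gives

$$2c\theta_k(X)=\|w-\bar w\|^2+c\|H\circ(X-\overline X)\|^2+2c\langle P,\overline Z\rangle+\text{const}.$$

Compare $X^{k+1}$ with $\widehat X$, and then use (22) and (23):

$$\begin{aligned}\|w^{k+1}-\bar w\|^2&\le p^2+c\rho^2+2c\langle\widehat P,\overline Z\rangle+\xi_k^2\\&=D^2-q^2-c(\rho^2+2s)+\xi_k^2\\&\le D^2-\Big(\frac12q^2+\frac c{\zeta_k}p^2\Big).\end{aligned}$$

By the Cauchy-Schwarz inequality,

$$D^2\le(p+q)^2\le\Big(2+\frac{\zeta_k}c\Big)\Big(\frac12q^2+\frac c{\zeta_k}p^2\Big).$$

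The second bound in $a_k$ follows.

Lemma 3.1 gives $\|H\circ(X^{k+1}-\overline X)\|\le\rho+\xi_k/\sqrt c$. Together with (21), (24) and $q\le(1+\delta_k)\|w^{k+1}-w^k\|$, this proves the primal estimate.

Finally, $a_k^2\le1-c_k/(\zeta+2c_k)$, so $\prod_ka_k=0$ whenever $\sum_kc_k=\infty$. The remaining assertions follow from the definitions of $\zeta_k$ and $\Lambda$. $\square$

Some comments on this theorem are in order.

(i) Taking $\varepsilon_k=\delta_k=0$ gives (4). For a constant penalty $c$, the inexact method reduces the multiplier error by a factor $\eta\in(0,1)$ within $\lceil(4+2\zeta/c)\ln(1/\eta)\rceil$ iterations. The constant $\zeta$ can be computed before the method starts.

(ii) Suppose that $h_{\min}:=\min_{i,j}H_{ij}>0$. Then $\xi_k\le\sqrt{c_k}\,\|\nabla\theta_k(X^{k+1})\|/h_{\min}$, so the first two stopping tests in [12, (34)] imply (21). The theorem therefore applies to the algorithm of [12] with $\delta_k\le2/5$. The third test there is $\|\nabla\theta_k(X^{k+1})\|\le(\delta_k'/c_k)\|w^{k+1}-w^k\|$. If it is also imposed, then (24) and strong convexity give

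$$\|X^{k+1}-\overline X\|\le\frac1{c_k}\left(\frac{(1+\delta_k)\sqrt{\zeta_k}}{h_{\min}}+\frac{\delta_k'}{h_{\min}^2}\right)\|w^{k+1}-w^k\|\qquad\text{for all }k\ge0.$$

This is a global and explicit form of the primal estimate in [12, Thm. 3.5].

(iii) The relative tolerances $\delta_k$ need not tend to zero. Fixed relative tolerances of a different form were introduced for this method by Eckstein and Silva [6].

### 3.4 A Vanishing Proximal Term

Theorem 3.6 controls only the entries of $X^k$ that carry a positive weight. The other entries need not converge. For example, if $G=I$, $H_{12}=0$ and $w^0=0$, then each of the infinitely many solutions of (1) minimizes every subproblem.

We therefore add a proximal term, as in [13]. Proximal weights that vary with $k$ were used for linear programming in [10]. Here the weight $\sigma_k$ tends to zero, but more slowly than the multipliers contract.

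**Algorithm 3.7** (The Method with a Vanishing Proximal Term)

**Step 0.** *Choose any $z^0$, any $c_0>0$, a number $0<\sigma_0\le\min\{c_0,\Lambda\}/(25\sqrt n)$, and $\varepsilon_k>0$ with $\sum_k\varepsilon_k\le1$. Set*

$$\zeta:=13\Lambda+4\max\{\omega(z^0;\sigma_0),2\Lambda\}+4\sigma_0,\qquad\pi_0:=1,\qquad k:=0.$$

**Step 1.** *Set $t_k:=(1+2c_k/\zeta)^{-1/4}$, $\pi_{k+1}:=t_k\pi_k$ and $\sigma_{k+1}:=t_k\sigma_k$. With*

$$\theta_k(X):=L_{c_k}(X,w^k)+\frac{\sigma_k^2}{2c_k}\|X-X^k\|^2,$$

*find $X^{k+1}$ such that $c_k\|\nabla\theta_k(X^{k+1})\|\le\varepsilon_k\sigma_k\sigma_{k+1}\pi_{k+1}$.*

**Step 2.** *Compute $w^{k+1}$ by (2) and choose $c_{k+1}\ge c_0$. Increase $k$ by one and return to Step 1.*

Up to a constant, $\theta_k$ is the augmented Lagrangian of a problem of the form (1) with the positive weights $(H_{ij}^2+\sigma_k^2/c_k)^{1/2}$. Hence the semismooth Newton-CG method of [12] applies to every subproblem.

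We need one external result, the error bound of Sturm [15]. Let $\ell$ be the *singularity degree* of $\mathcal L\cap\mathcal S^n_+$ in (7), that is, the least number of facial reduction steps needed to reach the minimal face of $\mathcal S^n_+$ containing $\Omega$. Then $\ell\le n-1$. For every bounded set and every $\alpha\in(0,2^{-\ell}]$, there is a constant $C$ such that, on that set,

$$\operatorname{dist}(X,\Omega)\le C\big(\operatorname{dist}(X,\mathcal L)+\operatorname{dist}(X,\mathcal S^n_+)\big)^\alpha.\tag{25}$$

**Theorem 3.8** *Let $H\ne0$ have nonnegative entries and let $G\in\mathcal S^n$ be arbitrary. The sequence generated by Algorithm 3.7 converges to a KKT point $(X^\infty,\bar w)$ of (1). For all $k\ge0$,*

$$\|w^k-\bar w\|\le\big(\|w^0-\bar w\|+\sigma_0\operatorname{dist}(X^0,\Omega)+\sigma_0\big)\,\pi_k,\qquad\pi_k=\prod_{j<k}\Big(1+\frac{2c_j}\zeta\Big)^{-1/4}.$$

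*For every $\beta\in(0,1)$ with $(2^\ell-1)\beta\le1$, there is a constant $C$ such that*

$$\|X^k-X^\infty\|\le C\pi_k^\beta\qquad\text{for all }k\ge0.$$

*In particular, the convergence is R-linear, and it is R-superlinear if $c_k\to\infty$.*

**Proof.** We use a quasi-Fejér argument in a variable metric (cf. [1]). Our metric grows without bound in the multiplier, and (17) compensates for this growth. For $\overline X\in\Omega$, define

$$W_k(\overline X):=\Big(\sigma_k^{-2}\|w^k-\bar w\|^2+\|X^k-\overline X\|^2\Big)^{1/2},\qquad V_k:=\min_{\overline X\in\Omega}W_k(\overline X).$$

Let $\hat z$ be the exact step from $z^k$ with parameters $c_k$ and $\sigma_k$. The function $\theta_k$ is strongly convex with modulus $\sigma_k^2/c_k$. With $\xi_k$ as in (20), Lemma 3.1 gives

$$\|z^{k+1}-\hat z\|_{\sigma_k}\le\xi_k\le\frac{c_k}{\sigma_k}\|\nabla\theta_k(X^{k+1})\|\le\varepsilon_k\sigma_{k+1}\pi_{k+1}.\tag{26}$$

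These errors sum to at most $\sigma_0$. Moreover, $\sigma_k$ decreases and (16) holds at every step. By Proposition 3.3 and induction, Proposition 3.4 applies at every step with the $\zeta$ of Step 0. Hence (17) and (19) give

$$t_k^{-4}\|\hat w-\bar w\|^2+\sigma_k^2\|\widehat X-\overline X\|^2+\|\hat w-w^k\|^2\le\sigma_k^2W_k(\overline X)^2,\tag{27}$$

$$2c_k\|H\circ(\widehat X-\overline X)\|^2\le\sigma_k^2W_k(\overline X)^2.\tag{28}$$

Since $t_k<1$, inequality (27) implies $\|\hat z-\bar z\|_{\sigma_{k+1}}\le\sigma_{k+1}W_k(\overline X)$. By (26), $W_{k+1}(\overline X)\le W_k(\overline X)+\varepsilon_k\pi_{k+1}$. Therefore

$$W_j(\overline X)\le W_k(\overline X)+\pi_k\qquad\text{for all }j\ge k\text{ and }\overline X\in\Omega.\tag{29}$$

In particular, $V_k\le V_0+1$. As $\sigma_k=\sigma_0\pi_k$, this proves the estimate for the multipliers.

Next we show that $V_k=O(\pi_k^\beta)$. Below, $C$ denotes constants that depend only on $H$, $G$, $c_0$, $\sigma_0$, $\zeta$, $\beta$ and an upper bound for $V_0$. Both $\|e-\operatorname{diag}\widehat X\|$ and $\operatorname{dist}(\widehat X,\mathcal S^n_+)$ are at most $\|\hat w-w^k\|/c_k$. Also, $t_k^{-4}\le c_k(1/c_0+2/\zeta)$, so $c_k^{-1/2}\le Ct_k^2$. From (7), (27) and (28), we obtain

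$$\operatorname{dist}(\widehat X,\mathcal L)+\operatorname{dist}(\widehat X,\mathcal S^n_+)\le C\sigma_kc_k^{-1/2}V_k\le C\pi_{k+1}t_kV_k.$$

By (27), the points $\widehat X$ stay in a bounded set, and $\|\hat w-\bar w\|/\sigma_{k+1}\le t_kV_k$. Let $\alpha:=\beta/(1+\beta)$, so that $\alpha\le2^{-\ell}$. Then (25) and (26) give

$$V_{k+1}\le t_kV_k+C(\pi_{k+1}t_kV_k)^\alpha+\pi_{k+1}.$$

Put $v_k:=V_k/\pi_k^\beta$ and divide by $\pi_{k+1}^\beta$. Using $\alpha(1+\beta)=\beta$ and $t_k\le t_0<1$, we get

$$v_{k+1}\le t_0^{1-\beta}v_k+Cv_k^\alpha+1.$$

The right-hand side is increasing in $v_k$, and it is smaller than $v_k$ once $v_k$ is large. Hence $\{v_k\}$ is bounded.

Let $\overline X^k$ be the projection of $X^k$ onto $\Omega$. By (29),

$$\|X^j-\overline X^k\|\le V_k+\pi_k\le C\pi_k^\beta\qquad\text{for all }j\ge k.$$

Thus $\{X^k\}$ is a Cauchy sequence, its limit $X^\infty$ lies in $\Omega$, and $\|X^k-X^\infty\|\le2C\pi_k^\beta$. $\square$

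Every $\beta<1$ is admissible when $\ell\le1$. This is the case under strict complementarity. It is also the case for every $G$ when the graph of the positive off-diagonal weights is chordal [5, 17]. For general graphs, $\ell$ can grow linearly with $n$ [17].

## 4 Sharpness of the Rates

In this section all subproblems are solved exactly. We first show that the order of $\zeta$ in Theorem 3.6 is correct for each individual weight matrix.

**Theorem 4.1** *Let $H\ne0$ have nonnegative entries and let $G=ee^T$, so that $\bar w=0$. There exist a number $\zeta_H\ge4d/5$ and a pair $v\in\mathbb R^n\times\mathcal S^n_+$ of unit norm with the following property. For every $k$ and all $c_0,\dots,c_{k-1}>0$, the exact augmented Lagrangian method started at $w^0=\tau v$ satisfies*

$$\lim_{\tau\downarrow0}\frac{\|w^k-\bar w\|}{\|w^0-\bar w\|}=\prod_{j<k}\frac{\zeta_H}{\zeta_H+c_j}.$$

**Proof.** Consider the subspace of pairs $w=(y,Z)$ for which $\operatorname{Diag}(y)+Z$ vanishes wherever $H$ does. On it, define a linear map $R$ by requiring that $\operatorname{Diag}(y)+Z=H\circ R(w)$ and that $R(w)$ vanishes wherever $H$ does. Let $\mathcal K$ be the closed convex cone of pairs in this subspace with $Z\succeq0$ and $Ze=0$. On $\mathcal K$ we have $y=(H\circ R(w))e$, so $R(w)=0$ only if $w=0$.

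Choose $i$ with $\|H_i\|^2=d$. Let $B$ have ones in row $i$ and column $i$ and zeros elsewhere. Put $S:=-\mathcal Q(B)$, $y:=Se$ and $Z:=S-\operatorname{Diag}(y)$. Then $Z$ is a graph Laplacian with nonnegative edge weights, so $w=(y,Z)\in\mathcal K$. With $x:=d-H_{ii}^2$, we have $y_i=-d$, $Z_{ii}=x$ and $\|R(w)\|^2=d+x$. Hence

$$\zeta_H:=\max_{0\ne w\in\mathcal K}\frac{\|w\|^2}{\|R(w)\|^2}\ge\frac{d^2+x^2}{d+x}\ge\frac45d.$$

Let $v$ be a maximizer of unit norm and let $\lambda:=1/\zeta_H=\|R(v)\|^2$. The quadratic form $\|R(w)\|^2-\lambda\|w\|^2$ is nonnegative on $\mathcal K$ and vanishes at $v$. Differentiating it at $v$ in a direction $u\in\mathcal K$ gives

$$\langle R(v),R(u)\rangle\ge\lambda\langle v,u\rangle.\tag{30}$$

By induction, it suffices to prove the following claim. If $w'/\tau\to av$ with $a>0$ as $\tau\downarrow0$, then the multiplier $w$ of an exact step from $w'$ satisfies $w/\tau\to bv$, where $b:=a/(1+\lambda c)$.

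By (10), $R(w)=H\circ(X-ee^T)$. By (15), $\|w\|\le\|w'\|=O(\tau)$ and $c\,e^TZe\le\|w'\|^2=O(\tau^2)$. Thus $w/\tau$ is bounded, and each of its cluster points $u$ lies in $\mathcal K$.

Choose $G^*$ with $H\circ(ee^T-G^*)=\tau bR(v)$. Then $(ee^T,\tau bv)$ is a KKT point for $G^*$, and (13) gives

$$\langle w'-w,w-\tau bv\rangle\ge c\langle R(w),R(w)-\tau bR(v)\rangle\ge c\tau b\langle R(v),R(w)-\tau bR(v)\rangle.$$

Divide by $\tau^2$, pass to the limit and use (30):

$$\langle av-u,u-bv\rangle\ge cb\lambda\langle v,u-bv\rangle.$$

Since $a-cb\lambda=b$, this reads $\|u-bv\|^2\le0$. The claim follows. $\square$

For small $\tau$, these starting points satisfy $\omega(z^0;0)\le2d$. So, for every $H$, the best constant in (4) over all pseudo-correlation matrices and all starting points with $\omega(z^0;0)\le2d$ lies between $4d/5$ and $21d$.

Our first example shows that the asymptotic constant of Theorem 3.6 is almost attained, along a whole orbit that starts at zero.

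**Example 4.2** Let $n\ge2$, $H=ee^T$ and $\tau>0$. Put

$$J:=I-\frac1nee^T,\qquad r:=\sqrt{1-1/n},\qquad\overline S:=\tau(J-rI),\qquad G:=ee^T-\overline S.$$

Then $\overline X=ee^T$ and $\bar w=\tau(-re,J)$. Let $b_0:=1$ and $b_{k+1}:=b_k/(1+c_k(1-r))$. The iterates from $w^0=0$ are

$$w^k=(1-b_k)\bar w,\qquad X^{k+1}=ee^T-b_{k+1}\overline S.$$

Indeed, (10) holds with $\sigma=0$. Since $\operatorname{diag}J=r^2e$,

$$e-\operatorname{diag}X^{k+1}=b_{k+1}(1-r)\bar y=\frac{y^{k+1}-y^k}{c_k},\qquad X^{k+1}+\frac{Z^{k+1}-Z^k}{c_k}=\Big(1+\frac{\tau rb_{k+1}}n\Big)ee^T.$$

The last matrix is positive semidefinite and orthogonal to $Z^{k+1}\succeq0$, so (2) holds as well. Hence, for every $k$,

$$\|w^{k+1}-\bar w\|=\frac{\zeta^*}{\zeta^*+c_k}\|w^k-\bar w\|,\qquad\zeta^*:=\frac1{1-r}=n+\sqrt{n^2-n}>2n-1.$$

For this instance, Theorem 3.6 gives the asymptotic constant $2d+h^2+2\|\overline Z\|_2=2n+1+2\tau$.

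Our second example explains why the proximal term in Algorithm 3.7 has to vanish.

**Example 4.3** For $\tau\in(0,1]$, let

$$H=\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix},\qquad G=\begin{bmatrix}1&1&0\\1&1&0\\0&0&1\end{bmatrix},\qquad X^0=\begin{bmatrix}1&\sqrt{1-\tau^2}&\tau\\\sqrt{1-\tau^2}&1&0\\\tau&0&1\end{bmatrix}.$$

Both $G$ and $X^0$ are correlation matrices. A correlation matrix with $X_{12}=1$ has equal first and second rows, so $\Omega=\{G\}$.

Take exact steps from $z^0=(X^0,0)$ with any prescribed $c_k>0$ and any prescribed nonincreasing $\sigma_k>0$. The point $z^0$ is a KKT point for $G^*=X^0$, and $\|H\circ(G^*-G)\|^2\le2\tau^4$. By (13) and the inequality $\langle A,A+B\rangle\ge-\|B\|^2/4$,

$$\|z^{k+1}-z^0\|_{\sigma_k}^2\le\|z^k-z^0\|_{\sigma_k}^2+c_k\tau^4.$$

With $T_k:=\sum_{j<k}c_j$, we get $\sigma_{k-1}\|X^k-X^0\|\le\tau^2\sqrt{T_k}$, whereas $\|X^0-G\|\ge\tau$. Given $k\ge1$, choose $\tau:=\min\{1,\sigma_{k-1}/(2\sqrt{T_k})\}$. Then

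$$\|X^k-G\|\ge\min\Big\{\frac12,\ \frac{\sigma_{k-1}}{4\sqrt{T_k}}\Big\}.$$

If $c_k$ and $\sigma_k$ are constant, the worst error over these starting points is therefore at least of order $k^{-1/2}$. In contrast, the bound of Theorem 3.8 is uniform over them, because $\zeta$ does not depend on $\tau$ and $V_0$ is bounded. The pattern of $H$ is chordal, so that theorem allows every $\beta<1$. For a constant penalty, the display above rules out a uniform bound with any $\beta>1$.

## 5 Conclusion

We have determined, up to an absolute factor and for every nonzero nonnegative weight matrix, the constant that governs the convergence of the multipliers in the augmented Lagrangian method for (1). For pseudo-correlation data and starting multipliers with rows of norm at most $2d$, it is the largest weighted degree $d$. The rate holds from the first iteration because the method satisfies a maximum principle for the rows of the multipliers. Since the constant is known in advance, it also prescribes a vanishing proximal term under which the primal sequence converges R-linearly on every instance.

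Our estimates count outer iterations. They do not bound the work of the semismooth Newton-CG method, whose linear systems can become ill conditioned when weights are small. The proofs also use the fact that only the diagonal is constrained, and we make no claim for problems with bounds on off-diagonal entries.
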